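\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{A Short Proof of the Shirani--Pradhan Inner Bound for the
Three User Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan stated an achievable rate region for the three user
discrete memoryless Interference Channel (IC), and outlined a proof based on
nested quasi linear codes. We give a short and complete proof. The syndromes
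of two auxiliary sequences under one random matrix serve as a time-sharing
variable, and every receiver treats interference as noise. The rates then
follow from Jensen's inequality and the chain rule. The only coding theorem
used is Shannon's. We prove the statement with its misprints corrected and
with its implicit condition that the linear combination at the second receiver
involves the second user. Counterexamples show that this condition, and the
correction of one subscript, are necessary.
\end{abstract}

\section{Introduction}

In an interference channel, several senders use one medium, and each wants to
reach its own receiver. A sender's codebook therefore has two effects. It sets
the rate of that sender, and it shapes the disturbance seen by everyone else.
With three users, two senders can help the third by choosing codebooks whose
combined signal has little entropy.

No computable description of the capacity region is known in general. Ahlswede
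\cite{Ahl} gave a multi-letter one. The Han--Kobayashi region \cite{HK} is the
standard single-letter inner bound, and it is not tight \cite{NXY}.
Interference alignment was introduced in \cite{MA,CJ}. Padakandla, Sahebi and
Pradhan \cite{PSP} carried it over to general discrete three user channels by
means of partitioned coset codes. Shirani and Pradhan \cite{SP} then proposed
nested quasi linear codes for this problem. Their main theorem
\cite[Theorem~1]{SP} is the achievability of a region
$\mathcal{R}_{3\text{-IC}}$.

The proof in \cite{SP} is an outline which modifies the scheme of
\cite[Theorem~2]{PSP}. That scheme splits two of the messages, bins two layers
of codebooks, and searches for jointly typical pairs at the encoders. Its error
analysis must handle dependence within and between the codebooks. The outline
adds quasi linear codes, the decoding of a second linear combination, and an
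outer code. Later treatments of coset codes use joint typicality lemmas for
linear ensembles \cite{Lim} or, for the classical-quantum IC, likelihood
encoders \cite{GP}. They also analyze the error events of a structured ensemble.

The proof given here has no structured ensemble to analyze. We draw i.i.d.\
inputs and make public the syndromes of two auxiliary sequences under a common
matrix. The inputs remain independent given the syndromes, so the
point-to-point coding theorem applies to each user. A syndrome costs its sender
at most its length in entropy. In return it reduces the uncertainty at the
intended receiver and, by linearity, at the third receiver. A single inequality
measures this reduction at all three receivers. No result of \cite{PSP} or
\cite{SP} is used.

The ingredients are known. Adding syndromes under a common matrix is the idea
of K\"orner and Marton \cite{KM}. Turning a hash of i.i.d.\ variables into
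shared randomness is the method of Yassaee, Aref and Gohari \cite{YAG} and of
Muramatsu and Miyake \cite{MM}. Muramatsu \cite{Mur} used it to reach the
Han--Kobayashi region without rate splitting. These works are the closest in
method. Wu, Shamai and Verd\'u \cite{WSV} derived alignment gains, in degrees of
freedom, from the multi-letter formula. Lemma~\ref{lem:hash} is an entropy form
of Slepian--Wolf binning \cite{SW}, and its proof is the Jensen argument
familiar from privacy amplification and resolvability \cite{BBCM,HouK}. What
this paper adds is their combination in Lemma~\ref{lem:align}, and the
observation that receiver~2 needs neither the linear combination nor the outer
code.

Section~\ref{sec:not} fixes the model. Section~\ref{sec:align} obtains
alignment from time-sharing. Section~\ref{sec:RR} states the region and proves
the theorem, and Section~\ref{sec:conc} concludes. The appendices treat other
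readings of the statement and the tradeoff example of \cite{SP}. The proof of
the theorem does not depend on them.

\section{Problem Statement and Notation}
\label{sec:not}

All random variables take finitely many values. Addition in the finite field
$\F$ is written $\oplus$. Logarithms, entropies and rates are in base $q$, so
that $\log q=1$. Bold letters denote column vectors, and $x^+=\max\{x,0\}$. The
constants in $O(\cdot)$ do not depend on $n$. A three user IC is a memoryless
channel $P_{Y_1Y_2Y_3|X_1X_2X_3}$ with finite alphabets
$\mathsf{X}_i,\mathsf{Y}_i$.

\begin{Definition}
A code of length $n$ has message sets $\mathsf{M}_i$, encoders
$e_i:\mathsf{M}_i\to\mathsf{X}_i^n$ and decoders
$d_i:\mathsf{Y}_i^n\to\mathsf{M}_i$, for $i=1,2,3$. Its error probability is the
probability that some decoder is wrong when the messages are independent and
uniform.\footnote{In \cite{SP} the encoders are injective, which changes
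nothing. If the error probability is at most $\epsilon$, then $e_i$ takes at
least $(1-\epsilon)|\mathsf{M}_i|$ values. Keeping one message per codeword
leaves an error probability of at most $\epsilon/(1-\epsilon)^3$.}
\end{Definition}

\begin{Definition}
A nonnegative triple $(R_1,R_2,R_3)$ is achievable if, for each $\epsilon>0$,
some code has error probability at most $\epsilon$ and
$\frac1n\log|\mathsf{M}_i|\ge R_i-\epsilon$ for all $i$.
\end{Definition}

By this definition, the set of achievable triples is closed.

We use Shannon's theorem in its random coding form \cite[Sec.~7.7]{CT}. Fix a
discrete memoryless channel $P_{Y|X}$, an input law $P_X$ and a rate
$R<I(X;Y)$. Draw a codebook of rate $R$ with all letters i.i.d.\ from $P_X$.
Then the error probability of maximum likelihood decoding, averaged over the
codebook, tends to zero as the length grows. Rate zero is always attained by a
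single message.

\section{Interference Alignment by Time-Sharing}
\label{sec:align}

We begin with the standard bound for treating interference as noise, applied to
blocks of $n$ channel uses.

\begin{Lemma}
\label{lem:tin}
Let the inputs $\bX_i\in\mathsf{X}_i^n$, $i=1,2,3$, be conditionally
independent given $Q$, and let $\bY_i$ be the resulting channel outputs. Then
every triple with $0\le R_i\le\frac1nI(\bX_i;\bY_i|Q)$ for all $i$ is
achievable.
\end{Lemma}

\begin{IEEEproof}
First let $Q$ be constant. Regard $n$ channel uses as one letter, and draw
three independent codebooks with i.i.d.\ letters of laws $P_{\bX_i}$. The words
sent by the other two users have i.i.d.\ letters and are independent of the
codebook and message of user $i$. So, on average over their codebooks, user $i$
faces the memoryless channel $P_{\bY_i|\bX_i}$. At rates below
$I(\bX_i;\bY_i)$ per letter, Shannon's theorem makes the sum of the three
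average error probabilities tend to zero. Some choice of the codebooks does as
well as the average. For general $Q$, concatenate such codes, giving each value
of $Q$ a share of the time equal to its probability.
\end{IEEEproof}

The next lemma says that a random hash of $k$ symbols removes about $k$ units
of entropy, or nearly all the entropy if there is less than $k$.

\begin{Lemma}
\label{lem:hash}
Let $\Phi$ be a random function, independent of $(A,B)$, such that
$P(\Phi(a)=\Phi(a'))\le q^{-k}$ whenever $a\ne a'$. Put
$J=-\log P_{A|B}(A|B)$. Then
\[
H(A|B,\Phi,\Phi(A))\le\big(H(A|B)-k\big)^++1+\sqrt{\operatorname{Var}J}.
\]
\end{Lemma}

\begin{IEEEproof}
Write $p=P_{A|B}$. By Bayes' rule, the left side equals
\[
\E\log\frac{\sum_{a':\,\Phi(a')=\Phi(A)}p(a'|B)}{p(A|B)}.
\]
For fixed $(A,B)$, the mean of the numerator over $\Phi$ is at most
$p(A|B)+q^{-k}$. Jensen's inequality therefore bounds the expression by
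\[
\E\log\big(1+q^{J-k}\big)\le 1+\E(J-k)^+\le 1+(\E J-k)^++\E|J-\E J|.
\]
Finally, $\E J=H(A|B)$ and $\E|J-\E J|\le\sqrt{\operatorname{Var}J}$.
\end{IEEEproof}

Now fix a law $P_{U_1X_1}P_{U_2X_2}P_{X_3}P_{Y_1Y_2Y_3|X_1X_2X_3}$ with
$U_1,U_2\in\F$. Fix $\alpha_3,\beta_3\in\F$ and put
$U_3=\alpha_3U_1\oplus\beta_3U_2$. In the following lemma, $h_i$ is the rate of
a syndrome of $U_i$, and $D_i$ bounds the uncertainty left at receiver $i$.

\begin{Lemma}
\label{lem:align}
Let $h_1,h_2,h_3\in[0,1]$, with $h_3\le h_1$ if $\alpha_3\ne0$, and
$h_3\le h_2$ if $\beta_3\ne0$. For $i=1,2,3$, put
\begin{equation}
\label{eq:D}
D_i=\max\big\{H(X_i|U_i,Y_i),\;H(U_i,X_i|Y_i)-h_i\big\}.
\end{equation}
Then a nonnegative triple is achievable if
\begin{equation}
\label{eq:goal}
R_i\le H(U_i,X_i)-h_i-D_i\quad(i=1,2),\qquad R_3\le H(X_3)-D_3.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Let $(\bU_i,\bX_i,\bY_i)_{i=1}^3$ consist of $n$ independent copies of
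$(U_i,X_i,Y_i)_{i=1}^3$. Independently, draw a uniform $n\times n$ matrix $G$
over $\F$, and let $G_i$ consist of its first $k_i=\lfloor nh_i\rfloor$ rows.
Define
\[
S_i=G_i\bU_i\quad(i=1,2,3),\qquad Q=(G,S_1,S_2).
\]
Once $G$ is fixed, a value of $Q$ imposes one condition on $\bU_1$ and a
separate condition on $\bU_2$. So, given $Q$, the three blocks $(\bU_1,\bX_1)$,
$(\bU_2,\bX_2)$ and $\bX_3$ remain independent, and the outputs still arise from
the inputs through the channel. In particular, Lemma~\ref{lem:tin} applies, and
$\bU_i-\bX_i-\bY_i$ is a Markov chain given $Q$ for $i=1,2$.

The variable $Q$ also determines
$S_3=\alpha_3G_3\bU_1\oplus\beta_3G_3\bU_2$. Indeed, $G_3\bU_1$ is an initial
segment of $S_1$ if $\alpha_3\ne0$, and $G_3\bU_2$ is an initial segment of
$S_2$ if $\beta_3\neq0$. Distinct vectors have the same image under $G_i$ with
probability $q^{-k_i}$. Apply Lemma~\ref{lem:hash} to $(A,B)=(\bU_i,\bY_i)$.
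Here $J$ is a sum of $n$ i.i.d.\ terms, so $\operatorname{Var}J=O(n)$. For
$i=1,2,3$ we get
\begin{align}
H(\bU_i,\bX_i|\bY_i,Q)
&\le H(\bU_i|\bY_i,G_i,S_i)+H(\bX_i|\bU_i,\bY_i)\nonumber\\
&\le n\big(H(U_i|Y_i)-h_i\big)^++nH(X_i|U_i,Y_i)+O(\sqrt n)
=nD_i+O(\sqrt n).\label{eq:post}
\end{align}

For $i=1,2$, the syndrome $S_i$ has at most $nh_i$ symbols, so
\begin{equation}
\label{eq:prior}
H(\bU_i,\bX_i|Q)=H(\bU_i,\bX_i|G,S_i)\ge n\big(H(U_i,X_i)-h_i\big).
\end{equation}
Subtracting \eqref{eq:post} and using the Markov chain gives
\[
I(\bX_i;\bY_i|Q)=I(\bU_i,\bX_i;\bY_i|Q)
\ge n\big(H(U_i,X_i)-h_i-D_i\big)-O(\sqrt n).
\]
Since $\bX_3$ is independent of $Q$, \eqref{eq:post} also gives
\[
I(\bX_3;\bY_3|Q)\ge nH(X_3)-H(\bU_3,\bX_3|\bY_3,Q)
\ge n\big(H(X_3)-D_3\big)-O(\sqrt n).
\]
Apply Lemma~\ref{lem:tin} and let $n\to\infty$.
\end{IEEEproof}

\section{The Achievable Rate Region}
\label{sec:RR}

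The following is \cite[Definition~7]{SP}, with the corrections listed in
Remark~\ref{rem:read}. The weights $\lambda_j$ stand for the ratios $k_j/n$ used
there.

\begin{Definition}
\label{def:R}
Choose 1) a law $P_{U_1X_1}P_{U_2X_2}P_{X_3}$ with $U_1,U_2\in\F$,
2) coefficients $\alpha_2,\beta_2,\alpha_3,\beta_3\in\F$ with $\beta_2\ne0$,
3) nonnegative reals $K_i,L_i,T_i$ for $i=1,2$, and 4) for $j=1,\dots,m$, a
weight $\lambda_j\ge0$ and independent random variables $V_{1j},V_{2j}$ on $\F$.
Put
\[
W=\alpha_2U_1\oplus\beta_2U_2,\qquad U_3=\alpha_3U_1\oplus\beta_3U_2,\qquad
r_{\alpha,\beta}=\sum_{j=1}^m\lambda_jH(\alpha V_{1j}\oplus\beta V_{2j}).
\]
The region $\mathcal{R}_{3\text{-IC}}$ consists of the nonnegative triples
which, for some such choice, satisfy the following (with $0/0=0$):
\begin{align}
&R_1=L_1+T_1,
&&R_2=L_2+\tfrac{I(U_2;W)}{H(U_2)}T_2,\label{eq:a}\\
&r_{1,0}-T_1\ge1-H(U_1),
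&&r_{0,1}-T_2\ge1-H(U_2),\label{eq:b}\\
&K_1+r_{1,0}-T_1\ge1-H(U_1|X_1),
&&K_2+r_{0,1}-T_2\ge1-H(U_2|X_2),\label{eq:c}\\
&r_{1,0}\le1-H(U_1|X_1,Y_1),
&&r_{\alpha_2,\beta_2}\le1-H(W|X_2,Y_2),\label{eq:d}\\
&r_{1,0}+L_1+K_1\le1+H(X_1)-H(U_1,X_1|Y_1),
&&r_{\alpha_2,\beta_2}+L_2+K_2\le1+H(X_2)-H(W,X_2|Y_2),\label{eq:e}\\
&L_1+K_1\le I(X_1;U_1,Y_1),
&&L_2+K_2\le I(X_2;U_2,Y_2),\label{eq:f}\\
&r_{\alpha_3,\beta_3}+R_3\le1+H(X_3)-H(U_3,X_3|Y_3),
&&R_3\le I(X_3;U_3,Y_3).\label{eq:g}
\end{align}
\end{Definition}

\begin{thm}[Shirani and Pradhan]
\label{thm:main}
For every three user IC, all triples in the closure of the region
$\mathcal{R}_{3\text{-IC}}$ of Definition~\ref{def:R} are achievable.
\end{thm}

\begin{IEEEproof}
Take a triple in $\mathcal{R}_{3\text{-IC}}$. Adding an independent variable
cannot decrease entropy, so
\begin{equation}
\label{eq:mono}
r_{\alpha,\beta}\ge r_{1,0}\ \text{ if }\alpha\ne0,\qquad
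r_{\alpha,\beta}\ge r_{0,1}\ \text{ if }\beta\ne0.
\end{equation}
Put
\[
h_1=1-r_{1,0},\qquad h_2=1-r_{0,1},\qquad h_3=(1-r_{\alpha_3,\beta_3})^+.
\]
By \eqref{eq:d} and \eqref{eq:mono}, we have $r_{1,0}\le1$ and
$r_{0,1}\le r_{\alpha_2,\beta_2}\le1$, so these numbers lie in $[0,1]$. By
\eqref{eq:mono}, they are ordered as Lemma~\ref{lem:align} requires. It remains
to check \eqref{eq:goal}.

Since $\beta_2\ne0$ and $U_2-X_2-(U_1,Y_2)$ is a Markov chain,
\begin{equation}
\label{eq:peel}
H(W|X_2,Y_2)\ge H(W|X_2,Y_2,U_1)=H(U_2|X_2,Y_2,U_1)=H(U_2|X_2,Y_2).
\end{equation}
Hence the second bound in \eqref{eq:e} stays true when $W$ is replaced by $U_2$
and $r_{\alpha_2,\beta_2}$ by $r_{0,1}$. Users 1 and 2 now obey bounds of the
same form. For $i=1,2$, \eqref{eq:e}--\eqref{eq:f} and \eqref{eq:c} give,
respectively,
\[
L_i+K_i\le H(X_i)-D_i,\qquad T_i-K_i\le H(U_i|X_i)-h_i.
\]
Adding them and using \eqref{eq:a} yields
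$R_i\le L_i+T_i\le H(U_i,X_i)-h_i-D_i$. Also, \eqref{eq:g} gives
$R_3\le H(X_3)-D_3$. So the triple is achievable by Lemma~\ref{lem:align}. The
theorem follows because the set of achievable triples is closed.
\end{IEEEproof}

\begin{Remark}
\label{rem:read}
Definition~\ref{def:R} departs from the printed text in the following places.
Equation numbers in this remark are those of \cite{SP}.
\begin{itemize}
\item We read $P_{U_2,X_3}$ as $P_{U_2,X_2}$, and $\alpha_2U_2$ in (2) as
$\beta_2U_2$. We restore the missing $U_2$ in (9) and the summation index on the
$V$'s. The two $V$'s are independent, as in the formula for the rate of a sum
of two codes in \cite[Lemma~4]{SP}.
\item The term $L_3+K_3$ in (12) is not defined there. We read it as $R_3$.
Reading it as $R_3$ plus a nonnegative binning rate gives nothing more.
\item The bounds (6) and (7) for decoder~1 are printed with $r_{0,1}$. We use
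$r_{1,0}$, the rate of the code of user~1.
\item The condition $\beta_2\ne0$ is implicit in \cite{SP}, where decoder~2
recovers $U_2$ from $W$.
\end{itemize}
Appendix~\ref{app:read} shows that the theorem is false if either of the last
two items is dropped.
\end{Remark}

\begin{Remark}
The proof uses only that the factor of $T_2$ in \eqref{eq:a} is at most one. So
the theorem holds even with $R_2=L_2+T_2$, that is, without the rate loss of the
outer code. The outline in \cite{SP} suggests that $I(X_2;W,Y_2)$ may have been
intended in \eqref{eq:f}. Appendix~\ref{app:read} proves that version too, with
no condition on $\beta_2$.
\end{Remark}

\begin{Remark}
Lemma~\ref{lem:align} also reproves \cite[Theorem~2]{PSP} in the case of no
cost constraints and a constant time-sharing variable. Let
$\alpha_3=\beta_3=1$ and $\Delta=I(X_3;U_3,Y_3)-H(U_3|Y_3)$. With the users
renumbered, the bounds of that theorem include, for $i=1,2$,
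\[
R_3<I(X_3;U_3,Y_3),\qquad R_i<I(U_i,X_i;Y_i),\qquad
R_i+R_3<I(X_i;Y_i|U_i)+H(U_i)+\Delta.
\]
These imply \eqref{eq:goal} with $h_1=h_2=h_3=(R_3-\Delta)^+$.
\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} asserts achievability only, and we do not claim that
$\mathcal{R}_{3\text{-IC}}$ is larger than the region of \cite{PSP}. The gain
from quasi linear codes is argued in \cite{SP} through a separate example.
Appendix~\ref{app:ex} derives the rate triple of that example from
Lemmas~\ref{lem:tin} and~\ref{lem:hash}, under explicit conditions on the noise.
\end{Remark}

\section{Conclusion}
\label{sec:conc}

The inner bound of Shirani and Pradhan, in the corrected form of
Definition~\ref{def:R}, was derived from the point-to-point coding theorem and
one hashing inequality. Linearity is needed so that two public syndromes
determine a third. The quasi linear code parameters enter only through the
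comparison \eqref{eq:mono}.

\appendices

\section{Other Readings of the Region}
\label{app:read}

\subsection{Two counterexamples}

In both examples the inputs are uniform on $\F$, $U_1=X_1$, $U_2=X_2$,
$Y_3=X_3$, and $L_1=L_2=T_1=T_2=R_3=\frac14$. We take $m=2$ and
$\lambda_1=\lambda_2=\frac12$. One of the four $V$'s is zero and the other three
are uniform.

\emph{Allowing $\beta_2=0$.} Let $Y_1=Y_2=X_1$ and
$(\alpha_2,\beta_2)=(\alpha_3,\beta_3)=(1,0)$. Let $V_{12}=0$, so that
$r_{1,0}=\frac12$ and $r_{0,1}=1$, and let $(K_1,K_2)=(\frac34,\frac14)$. Both
bounds in \eqref{eq:c} are equalities, \eqref{eq:e} reads $\frac32\le2$ and
$1\le1$, and \eqref{eq:g} reads $\frac34\le1$ and $\frac14\le1$. The right sides
are $0$ in \eqref{eq:b} and $1$ in \eqref{eq:d} and \eqref{eq:f}, so these bounds
hold too. Thus $R_2=\frac14$ would be achievable, although $Y_2$ does not depend
on $X_2$.

\emph{Keeping $r_{0,1}$ in the first bounds of \eqref{eq:d} and \eqref{eq:e}.}
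Let $Y_1=Y_2=X_2$ and $(\alpha_2,\beta_2)=(\alpha_3,\beta_3)=(0,1)$. Let
$V_{22}=0$, so that $r_{1,0}=1$ and $r_{0,1}=\frac12$, and let
$(K_1,K_2)=(\frac14,\frac34)$. Now \eqref{eq:e} reads $1\le1$ and $\frac32\le2$,
and the other bounds hold as before. Thus $R_1=\frac12$ would be achievable,
although $Y_1$ does not depend on $X_1$.

\subsection{A variant of the bound at receiver 2}

\begin{Claim}
Replace the second bound in \eqref{eq:f} by $L_2+K_2\le I(X_2;W,Y_2)$. Then
Theorem~\ref{thm:main} holds with arbitrary $\alpha_2,\beta_2\in\F$.
\end{Claim}

\begin{IEEEproof}
Use the variable $Q$ of Lemma~\ref{lem:align}, with $h_1,h_3$ as before and
$h_2=(1-r_{0,1})^+$. Nothing changes for users 1 and 3, so it suffices to show
that $I(\bX_2;\bY_2|Q)\ge nR_2-O(\sqrt n)$.

Put $h_W=1-r_{\alpha_2,\beta_2}\in[0,1]$, and define $D_W$ by \eqref{eq:D} from
$(W,X_2,Y_2,h_W)$. The bounds at receiver~2 give $L_2+K_2\le H(X_2)-D_W$. By
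\eqref{eq:mono}, $Q$ determines the first $\lfloor nh_W\rfloor$ symbols of
$G\bW$. As in \eqref{eq:post},
\begin{equation}
\label{eq:W}
H(\bW,\bX_2|\bY_2,Q)\le nD_W+O(\sqrt n).
\end{equation}

Let $\beta_2\ne0$, so that $h_2=1-r_{0,1}$. The argument of \eqref{eq:peel},
applied to the blocks given $Q$, shows that \eqref{eq:W} holds with $\bU_2$ in
place of $\bW$. Subtracting from \eqref{eq:prior} and using \eqref{eq:c} gives
$I(\bX_2;\bY_2|Q)\ge n(L_2+T_2)-O(\sqrt n)$.

Let $\beta_2=0$, so that $R_2=L_2$. By \eqref{eq:prior} and
Lemma~\ref{lem:hash} with $(A,B)=(\bU_2,\bX_2)$,
\[
H(\bX_2|Q)=H(\bU_2,\bX_2|Q)-H(\bU_2|\bX_2,Q)
\ge nH(X_2)-n\big(h_2-H(U_2|X_2)\big)^+-O(\sqrt n).
\]
The positive part is at most $K_2$, by \eqref{eq:c} and $K_2,T_2\ge0$. Since
\eqref{eq:W} bounds $H(\bX_2|\bY_2,Q)$, we get
$I(\bX_2;\bY_2|Q)\ge nL_2-O(\sqrt n)$.
\end{IEEEproof}

\section{The Tradeoff Example}
\label{app:ex}

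Example~2 of \cite{SP} is the channel over $\F$ given by
\[
Y_1=X_1\oplus Z_1,\qquad Y_2=X_1\oplus X_2\oplus Z_2,\qquad
Y_3=2X_1\oplus X_2\oplus X_3\oplus Z_3.
\]
Here $Z_i$ is the total noise at receiver $i$, independent of the inputs. Let
$V_1,V_2$ be independent on $\F$, let $\lambda>0$, and put
$r_{\alpha,\beta}=\lambda H(\alpha V_1\oplus\beta V_2)$.

\begin{Claim}
Suppose that $r_{1,0}\le1-H(Z_1)$, $r_{1,1}\le1-H(Z_2)$ and
$r_{2,1}\le1-H(Z_3)$. Then
$\big(r_{1,0},\;r_{1,1}-r_{1,0},\;1-H(Z_3)-r_{2,1}\big)$ is achievable.
\end{Claim}

When $r_{1,0}=1-H(Z_1)$, this is the triple in \cite[Appendix~B]{SP}.

\begin{IEEEproof}
Let $k=\lfloor\lambda n\rfloor$, and let $Q=G$ be a uniform $n\times k$ matrix.
Following the quasi linear construction of \cite{SP}, put $\bX_i=G\bV_i$ for
$i=1,2$, where $\bV_i$ consists of $k$ independent copies of $V_i$. Let $\bX_3$
be uniform, with $G,\bV_1,\bV_2,\bX_3$ independent.

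Under the map $(\mathbf v,\mathbf z)\mapsto G\mathbf v\oplus\mathbf z$, distinct
pairs collide with probability at most $q^{-n}$. Let $\bV$ and $\bZ$ be i.i.d.\
vectors of lengths $k$ and $n$, independent of each other and of $G$. Then
$H(G\bV\oplus\bZ|G)\le kH(V)+nH(Z)$. If $\lambda H(V)+H(Z)\le1$, then
Lemma~\ref{lem:hash} with $A=(\bV,\bZ)$ and constant $B$ shows that the gap is
$O(\sqrt n)$.

Hence, for $i=1,2,3$, the quantities $\frac1nH(\bY_i|G)$ tend to
$r_{1,0}+H(Z_1)$, $r_{1,1}+H(Z_2)$ and $1$. The quantities
$\frac1nH(\bY_i|\bX_i,G)$ are at most $H(Z_1)$, $r_{1,0}+H(Z_2)$ and
$r_{2,1}+H(Z_3)$. Subtract, apply Lemma~\ref{lem:tin}, and let $n\to\infty$.
\end{IEEEproof}

\end{document}
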